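\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\e}{\varepsilon}
\newcommand{\B}{\mathcal{B}}

\title[Closedness of Lipschitz images of convex sets]{Closedness of Lipschitz images of closed convex sets under linear mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dinh and Ph\d{a}m proved that a closed convex set $X\subset\R^n$ has a closed image under all linear mappings into $\R^m$ outside a closed $\sigma$-porous set. For $m\ge2$, we determine how much of this survives when $X$ is replaced by its images under Lipschitz mappings of at least linear growth. The category statement is lost for every unbounded $X$. The measure statement holds for all such images if and only if an explicit series in the widths of $X$ converges. For cones this means $\dim X\le m$; in general the asymptotic cone does not decide the matter. The proof rests on a sharp Sard-type estimate: the largest possible volume of the set of $\e$-unstable values of a $1$-Lipschitz mapping $[0,1]^m\to\R^m$ is of order $(\log 1/\e)^{-m/(m-1)}$.
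\end{abstract}

\maketitle

\section{Introduction}

We ask how far convexity can be relaxed in the theorem that almost all linear images of a closed convex set are closed. Borwein and Moors \cite{BM1,BM2} proved this theorem for cones, and Dinh and Ph\d{a}m \cite{DP} for every closed convex set $X\subset\R^n$. They show that the mappings $T\in L(\R^n,\R^m)$ for which $T(X)$ is not closed lie in a closed $\sigma$-porous set. In particular, these mappings form a set which is both null and nowhere dense. Dinh, Jelonek and Ph\d{a}m \cite{DJP} obtained generic closedness of $(g+T)(X)$ for closed semi-algebraic $X$ and continuous semi-algebraic $g$. Some hypothesis on the set is needed, as $X=\mathbb{Z}^n$ shows when $m<n$.

Our aim is to find exactly what remains of the result of \cite{DP} after a Lipschitz deformation of $X$. Call $f\colon X\to\R^N$ \emph{admissible} if it is Lipschitz and $\|f(x)\|\ge c\|x\|$ for some $c>0$ and all $x\in X$ of large norm. Then $f(X)$ is closed. Examples are bi-Lipschitz embeddings and the mappings $x\mapsto(x,g(x))$ with $g$ Lipschitz.

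Throughout, $m\ge2$ and $\beta:=m/(m-1)$. Fix $x_0\in X$ and let $X_k:=\{x\in X:\|x-x_0\|\le2^k\}$. Let $r_1(k)\ge r_2(k)\ge\cdots$ be the semi-axes of the John ellipsoid of $X_k$ in its affine hull, followed by zeros. Put $w_i(k):=2^{-k}(1+r_i(k))$ and
\[
S_m(X):=\sum_{k=1}^\infty\frac{w_1(k)\cdots w_m(k)}{\big(1+\log\frac{w_m(k)}{w_{m+1}(k)}\big)^{\beta}}.
\]
Our main result reads as follows.

\begin{theorem}\label{Main}
Let $X\subset\R^n$ be a nonempty closed convex set and let $m\ge2$.
\begin{enumerate}[{\rm(i)}]
\item If $S_m(X)<\infty$, then for every $N$ and every admissible $f\colon X\to\R^N$, the set $T(f(X))$ is closed for almost every $T\in L(\R^N,\R^m)$.
\item If $S_m(X)=\infty$, then there is an admissible $f\colon X\to\R^{m+1}$ such that $T(f(X))$ fails to be closed for almost every $T\in L(\R^{m+1},\R^m)$.
\item If $X$ is unbounded, then there is an admissible $f\colon X\to\R^{m+1}$ such that $T(f(X))$ fails to be closed for a residual set of $T\in L(\R^{m+1},\R^m)$.
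\end{enumerate}
\end{theorem}

In \cite{DP} a convex set is controlled entirely through its asymptotic cone. Here that is impossible, as part (ii) of the next statement shows.

\begin{corollary}\label{Cor}
Let $X\subset\R^n$ be a nonempty closed convex set and let $m\ge2$.
\begin{enumerate}[{\rm(i)}]
\item If $\dim X\le m$, then $S_m(X)<\infty$. For cones the converse also holds.
\item For $0<\alpha<1$ and $t_\alpha$ large, the closed convex sets
\[
Y_\alpha:=\{x\in\R^{m+1}:x_1\ge t_\alpha,\ |x_{m+1}|\le x_1e^{-(\log x_1)^\alpha}\}
\]
all have the same asymptotic cone, but $S_m(Y_\alpha)<\infty$ if and only if $\alpha>1-1/m$.
\item If $S_m(X)<\infty$ and $g\colon X\to\R^m$ is Lipschitz, then $(g+T)(X)$ is closed for almost every $T\in L(\R^n,\R^m)$.
\end{enumerate}
\end{corollary}

We do not claim a converse to (iii).

The proof of Theorem~\ref{Main} has two steps. The first, and longer, is a sharp estimate on a cube. The second transfers it to $X$ by the Borel--Cantelli lemmas. To state the estimate, write $|A|$ for Lebesgue measure and $N_\e(A)$ for the closed $\e$-neighborhood of $A$, and put $I:=[0,1]^m$.

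\begin{definition}
Let $Z$ be compact and let $g\colon Z\to\R^m$ be continuous. A point $y\in N_\e(g(Z))$ is an \emph{$\e$-unstable value} of $g$ if some continuous $g^*\colon Z\to\R^m$ with $\|g^*-g\|_\infty\le\e$ omits $y$. The set of such points is denoted by $U_\e(g)$.
\end{definition}

\begin{theorem}\label{Sard}
For each $m\ge2$ there are $c,C>0$ such that the following hold for $0<\e\le1/2$.
\begin{enumerate}[{\rm(i)}]
\item Every $1$-Lipschitz $g\colon I\to\R^m$ satisfies $|U_\e(g)|\le C(\log1/\e)^{-\beta}$.
\item Some $1$-Lipschitz $g\colon I\to\R^m$ satisfies $|g(I)|=0$ and $|N_\e(g(I))|\ge c(\log1/\e)^{-\beta}$.
\end{enumerate}
\end{theorem}

Since $N_\e(g(I))\setminus g(I)\subset U_\e(g)$, the two bounds match. The inequality $\beta>1$ makes them summable over $\e=2^{-k}$, and this is what settles the critical case $\dim X=m$.

Quantitative Sard theorems for smooth mappings go back to Yomdin \cite{Y}. For Lipschitz mappings the usual tool is quantitative differentiation \cite{Do,J,AS}, and our choice of a good scale follows that pattern. We know of no earlier determination of the exponent in Theorem~\ref{Sard}. Lemma~\ref{Trees} adapts Kaufman's singular mapping \cite{Kau}. The closest work to Theorem~\ref{Sard} is that of Detaille and Van Schaftingen \cite{DVS}, which builds on Bethuel's use of critical branched transport \cite{Be}. They prove that continuous approximations of the Federer--Fleming retraction \cite{FF} onto the $(m-1)$-skeleton of a grid have unbounded $W^{1,m-1}$ energy per cell. This mechanism underlies our example for $m\ge3$ and Case~3 of Lemma~\ref{Local}. Our upper bound, however, must cover arbitrary mappings, including those with nearly degenerate derivative.

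Section~\ref{S2} collects preliminaries. Sections~\ref{S3} and~\ref{S4} prove the two halves of Theorem~\ref{Sard}. Theorem~\ref{Main} and its corollary are deduced in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For $x\in\R^m$ we write $x=(x',x_m)$, and likewise $h=(h',h_m)$ for mappings into $\R^m$. Unless stated otherwise, the positive constants $c,C$ depend only on $m$ and may change from line to line. The \emph{middle half} of a box is the concentric box of half its size.

\subsection{Unstable values}
The points attained by all $\e$-perturbations of $g$ form a closed set, so $U_\e(g)$ is Borel.

\begin{lemma}\label{Basic}
Let $g,h\colon Z\to\R^m$ be continuous on a compact set $Z$.
\begin{enumerate}[{\rm(i)}]
\item If $Z$ is a finite union of compact sets $Z_i$, then $U_\e(g)\subset\bigcup_iU_\e(g|_{Z_i})$.
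\item If $\|g-h\|_\infty\le\delta$, then $U_\e(g)\subset U_{\e+\delta}(h)$. If $y\in U_\e(g)$ and $\|z-y\|\le\delta$, then $z\in U_{\e+\delta}(g)$.
\item If $V\subset Z\subset\R^m$ is a box, $\dist(y,g(\partial V))>\e$ and $\deg(g,V,y)\ne0$, then $y\notin U_\e(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii), restrict or translate the perturbation. Part (iii) is the homotopy invariance of the degree.
\end{proof}

\subsection{Two estimates for derivatives}
The first is the standard Lipschitz truncation; see \cite{AF}.

\begin{lemma}\label{Trunc}
Let $V\subset\R^m$ be a box of any proportions and let $v\in C^1(V,\R^m)$. There is a closed set $V_0\subset V$ with $|V\setminus V_0|\le C\int_V\|\nabla v\|$ on which $\|\nabla v\|\le1/10$ and $v$ is $\frac1{10}$-Lipschitz.
\end{lemma}
\begin{proof}
Extend $v$ periodically by reflections, and let $V_0$ be the set where the Hardy--Littlewood maximal function $v^*$ of $\|\nabla v\|$ is at most a small constant. Now use $\|v(x)-v(z)\|\le C\|x-z\|(v^*(x)+v^*(z))$ and the weak $(1,1)$ inequality. The latter passes to periodic functions with the same constant.
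\end{proof}

The second is a quantitative form of Klein's trace inequality. Given $K\ge3$, define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=(|t|+K^{-1})^{-1}$. For $m\times m$ matrices $A,M$ of norm at most $1$, set
\[
\hat A:=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\Phi(A):=\tr\varphi(\hat A),
\]
\[
\B(A,M):=\Phi(A)-\Phi(M)-\tr\big(\varphi'(\hat M)(\hat A-\hat M)\big).
\]
Then $0\le\Phi\le C\log K$, and $\B$ is invariant under orthogonal changes of coordinates in the domain and in the range.

\begin{lemma}\label{Klein}
We have $\B:=\B(A,M)\ge0$. If $M=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ with $\sigma_1\ge\dots\ge\sigma_m\ge0$, then
\begin{equation}\label{K1}
|A_{ij}-M_{ij}|^2\le C\B\,(\sigma_i+\sigma_j+K^{-1}+\B).
\end{equation}
For $\lambda\ge K^{-1}$ and $D:=M+\lambda\,\mathrm{Id}$,
\begin{equation}\label{K2}
\|D^{-1/2}(A-M)D^{-1/2}\|\le C\big(\sqrt{\B/\lambda}+\B/\lambda\big).
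\end{equation}
Every minor of $A$ of order $m-1$ has modulus at most $C(\sigma_1\cdots\sigma_{m-1}+K^{-1}+\B)$.
\end{lemma}
\begin{proof}
Take orthonormal eigenbases $\hat Au_a=\alpha_au_a$ and $\hat Mv_b=\mu_bv_b$, and put $p_{ab}:=\langle u_a,v_b\rangle^2$. Taylor's formula gives
\[
\B=\sum_{a,b}p_{ab}\big(\varphi(\alpha_a)-\varphi(\mu_b)-\varphi'(\mu_b)(\alpha_a-\mu_b)\big)
\ge\frac12\sum_{a,b}\frac{p_{ab}(\alpha_a-\mu_b)^2}{|\alpha_a|+|\mu_b|+K^{-1}}.
\]
If $|\alpha_a|\ge2(|\mu_b|+K^{-1})$, the last fraction is at least $p_{ab}|\alpha_a|/6$. Hence $\sum_ap_{ab}|\alpha_a|\le2(|\mu_b|+K^{-1})+12\B$ for each $b$. By the Cauchy--Schwarz inequality,
\begin{align*}
\langle v_d,(\hat A-\hat M)v_b\rangle^2&=\Big(\sum_a\langle v_d,u_a\rangle\langle u_a,v_b\rangle(\alpha_a-\mu_b)\Big)^2\\
&\le2\B\sum_ap_{ad}(|\alpha_a|+|\mu_b|+K^{-1})\le C\B(|\mu_b|+|\mu_d|+K^{-1}+\B).
\end{align*}
The eigenvectors $(e_i,\pm e_i)/\sqrt2$ of $\hat M$ now give \eqref{K1}. Since $\sigma_i+\sigma_j+K^{-1}\le2D_{ii}D_{jj}/\lambda$, we get \eqref{K2}.

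Finally, take $\lambda=K^{-1}+\B$. Then $\|D^{-1/2}AD^{-1/2}\|\le C$, so the minors are at most $C\prod_{i<m}(\sigma_i+\lambda)$. This proves the last claim if $\lambda\le1$, and the claim is trivial otherwise.
\end{proof}

\section{The upper bound for unstable values}\label{S3}

In this section $s>0$ is sufficiently small and $K:=\log(1/s)$. We shall find, for every $1$-Lipschitz $g\colon I\to\R^m$, a measurable set $G\subset I$ such that
\begin{equation}\label{Goal}
|I\setminus G|\le1/8\qquad\text{and}\qquad|U_s(g)\cap N_s(g(G))|\le CK^{-\beta}.
\end{equation}
Theorem~\ref{Sard}(i) will then follow by iteration.

\begin{lemma}\label{Plane}
If $m=2$, there is a set $G$ satisfying \eqref{Goal}.
\end{lemma}
\begin{proof}
By Lemma~\ref{Basic}(ii) we may assume that $g=(g_1,g_2)$ is smooth. For almost every $t$, the set $\{g_i=t\}$ is a finite disjoint union of loops and of arcs ending transversally on $\partial I$. We call these components \emph{curves} and write $d_\Gamma$ for the diameter of a curve $\Gamma$. By the coarea formula, $\sum_i\int\sum_\Gamma d_\Gamma\,dt\le2$. The sum of $\min\{d^2/r,r\}$ over all powers $r$ of two is at most $4d$. So for some $r\in[\sqrt s,1/2]$ and some absolute constant $C_0$,
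\[
\sum_i\int\sum_{\Gamma\subset\{g_i=t\}}\min\{d_\Gamma^2,r^2\}\,dt\le C_0r/K.
\]
Put $a:=8C_0r/K$. Averaging over translations, we find a square grid of mesh $a$ such that the curves lying over its lines satisfy $\sum\min\{d_\Gamma^2,r^2\}\le1/8$. Call such a curve \emph{short} if $d_\Gamma<r$ and \emph{long} otherwise. There are at most $r^{-2}$ long curves. Enclose each short curve in a closed axis-parallel square of side $d_\Gamma$, and let $G$ be the part of $I$ outside these squares. Then $|I\setminus G|\le1/8$.

Let $E:=U_s(g)\cap N_s(g(G))$. The part of $E$ within $10s$ of the grid lines has area at most $Cs/a\le CK^{-2}$. Let $y_1,\dots,y_p$ be points of the remaining part which lie in distinct grid squares. It suffices to prove that $p\le2r^{-2}$, because $2r^{-2}a^2\le CK^{-2}$.

Choose $x_j\in G$ with $\|g(x_j)-y_j\|\le s$, and $s$-perturbations $g_j^*$ of $g$ omitting $y_j$. Let $\chi_j\colon\R^2\to[0,1]$ be a cutoff equal to $1$ within $2s$ of $y_j$ and to $0$ beyond $3s$. Then
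\[
g^*:=g+\sum_j(\chi_j\circ g)(g_j^*-g)
\]
omits every $y_j$, and the grid lines have the same preimages under $g^*$ and $g$. Let $W$ be a large closed square, with sides off the grid, from which tiny open discs about the $y_j$ are removed, so that $g^*(I)\subset\operatorname{int}W$. Lift $g^*$ to a mapping $\tilde g$ of $I$ into the universal cover $\tilde W$. Join $g^*(x_j)$ radially to the circle about $y_j$, and lift this segment starting at $\tilde g(x_j)$. It ends at a point $\xi_j\in\partial\tilde W$.

The lifts of the grid lines are compact arcs with ends on $\partial\tilde W$, which we call \emph{chords}. Each chord separates $\tilde W$. Each curve over a grid line is mapped by $\tilde g$ into one chord over that line, and we call the chord \emph{long} if this happens for a long curve.

We claim that any two points $\xi_j,\xi_l$ with $j\ne l$ are separated by a long chord. Some grid line separates $y_j$ from $y_l$. A generic path from $\xi_j$ to $\xi_l$ crosses its lifts an odd number of times, so one of these lifts separates $\xi_j$ from $\xi_l$. It therefore also separates $\tilde g(x_j)$ from $\tilde g(x_l)$. Its preimage is a finite disjoint union of curves separating $x_j$ from $x_l$ in $I$, so a single one of these curves separates them. That curve is not short, since a small axis-parallel square does not disconnect $I$. This proves the claim.

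As $\tilde W$ is a simply connected surface with boundary, the long chords and the points $\xi_j$ have a common neighborhood in $\tilde W$ which is a closed topological disc. Its boundary circle contains the $\xi_j$ and meets the long chords only at their ends. These ends cut the circle into at most $2r^{-2}$ arcs. By the claim, each arc contains at most one $\xi_j$.
\end{proof}

For $m\ge3$ we first treat mappings which are almost affine. Put $Q:=[-4,4]^m$ and $Q_0:=[-1,1]^m$.

\begin{lemma}\label{Local}
Let $m\ge3$ and $C_1,\delta>0$. Let $K$ be large in terms of $m,C_1,\delta$, and put $\tau:=K^{-9}$. Let $M=\operatorname{diag}(\sigma_i)$ with $1\ge\sigma_1\ge\dots\ge\sigma_m\ge0$. Suppose that $h\colon Q\to\R^m$ is smooth, $1$-Lipschitz, and satisfies
\begin{equation}\label{Hyp}
\int_Q\B(\nabla h,M)\le\frac{C_1\log^2K}{K},\qquad\int_Q\|\nabla h-M\|^2\le\frac{C_1\log K}{K}.
\end{equation}
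Then there is $G\subset Q_0$ with $|Q_0\setminus G|\le\delta$ and $|U_\tau(h)\cap N_\tau(h(G))|\le C(m,C_1,\delta)K^{-\beta}$.
\end{lemma}
\begin{proof}
In this proof $C$ may depend on $C_1$, and $o(\cdot)$ refers to $K\to\infty$. Fix a small $\nu>0$ depending only on $m$, and a large $\Lambda\ge1$ depending on $m,C_1,\delta$. Set
\[
\lambda:=K^{-1+\nu},\quad D:=M+\lambda\,\mathrm{Id},\quad P:=\sigma_1\cdots\sigma_{m-1},\quad\Delta:=\det M.
\]
Translating $h$, we may assume that $u(x):=h(x)-Mx$ has mean zero.

Apply Lemma~\ref{Trunc} to $w\mapsto D^{-1/2}u(D^{-1/2}w)$ on the box $D^{1/2}Q$. By \eqref{K2} and \eqref{Hyp}, its derivative has mean norm $o(1)$. Together with Kirszbraun's theorem, this gives a closed set $G_0\subset Q$ with $|Q\setminus G_0|=o(1)$ and a mapping $\tilde h\colon\R^m\to\R^m$ equal to $h$ on $G_0$ such that
\begin{equation}\label{Aniso}
\|D^{-1/2}(\tilde h(x)-\tilde h(z)-M(x-z))\|\le\tfrac1{10}\|D^{1/2}(x-z)\|\quad(x,z\in\R^m).
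\end{equation}
Moreover, $\|D^{-1/2}\nabla u\,D^{-1/2}\|\le1/10$ on $G_0$. There are three cases.

\subsubsection*{Case 1: $P\le\lambda$ and $\Delta\le\Lambda K^{-\beta}$}
Take $G:=G_0\cap Q_0$. Cover $Q_0$ by at most $C\lambda^{-m/2}(\det D)^{1/2}$ boxes with sides $(\lambda/D_{ii})^{1/2}\le1$. By \eqref{Aniso}, $\tilde h$ sends each of them into a box with sides $C(\lambda D_{ii})^{1/2}\ge\tau$. Since $\beta\le3/2$,
\[
|N_\tau(h(G))|\le C\det D\le C(\Delta+\lambda P+\lambda^2)\le C\Lambda K^{-\beta}.
\]

\subsubsection*{Case 2: $P>\lambda$}
Now $\sigma_i\le D_{ii}\le2\sigma_i$ for $i<m$. By \eqref{Aniso}, for each $a$ the mapping $x'\mapsto\tilde h'(x',a)$ is a bi-Lipschitz homeomorphism of $\R^{m-1}$ whose Jacobian lies between $cP$ and $CP$. Let $\gamma_{y'}(a)$ be the unique point $(x',a)$ with $\tilde h'(x',a)=y'$, and put $v_{y'}(a):=\tilde h_m(\gamma_{y'}(a))$. Since $D_{ii}\ge D_{mm}$, \eqref{Aniso} also shows that $x'$ is a $\frac14$-Lipschitz function of $a$. So if $y'\in Y:=\tilde h'(Q_0)$ and $|a|\le1$, then $x'\in[-3/2,3/2]^{m-1}$. In particular, $|Y|\le CP$.

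By Lemma~\ref{Klein} and \eqref{Hyp}, each minor of $\nabla h$ of order $m-1$ has $L^1$-norm $o(P)$ on $Q\setminus G_0$. We apply Fubini's theorem and the area formula twice. First, there is $b\in[2,3]$ such that the wall $W:=\partial([-b,b]^{m-1})\times[-1,1]$ satisfies $|h'(W\setminus G_0)|=o(P)$. As $h'(W\cap G_0)$ misses $Y$, we get $|h'(W)\cap Y|=o(P)$. Second, put
\[
\Sigma_a:=[-b,b]^{m-1}\times\{a\},\qquad Y_a:=h'(\Sigma_a\setminus G_0)\cup\tilde h'(\Sigma_a\setminus G_0).
\]
Then $\int_{-1}^1|Y_a|\,da=o(P)$.

Choose $a_1,\dots,a_L$ independently and uniformly in $[-1,1]$. Call a pair $(y',a)\in Y\times[-1,1]$ \emph{good} if
\[
y'\notin h'(W)\cup\bigcup_iY_{a_i}\qquad\text{and}\qquad\min_iv_{y'}(a_i)\le v_{y'}(a)\le\max_iv_{y'}(a_i).
\]
For fixed $y'$ and uniformly distributed $a$, symmetry shows that the second condition fails with probability at most $2/(L+1)$. We can thus fix the $a_i$ so that the pairs which are not good have measure at most $CP/L+o(LP)$. Let $G$ consist of those $x\in G_0\cap Q_0$ for which $(h'(x),x_m)$ is good. The lower bound on the Jacobian gives $|Q_0\setminus G|\le C/L+o(L)$. This is at most $\delta$ for a suitable constant $L$ and large $K$.

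Put $S:=W\cup\bigcup_i\Sigma_{a_i}$, and let $x\in G$ be such that $y:=h(x)\notin h(S)$. Since $y'\notin Y_{a_i}$, the only solution of $h'=y'$ on $\Sigma_{a_i}$ is $\gamma_{y'}(a_i)$. It lies in $G_0$, so $\partial h'/\partial x'$ is invertible there, and its image is $(y',v_{y'}(a_i))\ne y$. Hence $v_{y'}(a_i)<y_m<v_{y'}(a_j)$ for some $i,j$. Let $V$ be the box bounded by $W$, $\Sigma_{a_i}$ and $\Sigma_{a_j}$. The upward vertical ray from $y$ crosses $h|_{\partial V}$ exactly once, and transversally, so $\deg(h,V,y)=\pm1$. By Lemma~\ref{Basic}(iii),
\[
U_\tau(h)\cap N_\tau(h(G))\subset N_{2\tau}(h(S)).
\]
The last set has measure at most $CL\tau$.

\subsubsection*{Case 3: $P\le\lambda$ and $\Delta>\Lambda K^{-\beta}$}
Put $\sigma_*:=K^{-1/(m-1)}\ge K^{-1/2}$ and $\kappa:=\sigma_1/\sigma_m$. From $\sigma_m=\Delta/P$ and $\sigma_1\le P/\sigma_m^{m-2}$ we get
\[
\sigma_*K^{-\nu}\le\sigma_m\le\sigma_1\le\sigma_*K^{(m-1)\nu}.
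\]
We write $K^{O(\nu)}$ for a power of $K$ whose exponent is at most $\nu$ times a constant depending only on $m$. By \eqref{K1}, \eqref{Hyp} and the Poincar\'e inequality,
\begin{equation}\label{L1}
\int_Q\|u\|\le K^{O(\nu)}\sigma_*^{3/2}.
\end{equation}
Let $E:=U_{2\tau}(h)\cap M([-2,2]^m)$. We first prove that
\begin{equation}\label{Ebound}
|E|\le C\Delta^{1/m}K^{-1}+CK^{-\beta}.
\end{equation}

Let $F$ be the closed $\kappa^{-1}$-neighborhood of the disc $\{\|z'\|\le1,\ z_m=0\}$. Let $\Pi\colon\R^m\to F$ be the radial retraction onto the ball of radius $3$, followed by the nearest-point projection onto $F$. For $\sigma_*^{5/4}\le a\le\sigma_*^{9/8}$, set
\[
h_a(x):=Mx+a\Pi(u(x)/a),\qquad\Omega_a:=\{u\notin aF\},\qquad L_a:=\{\dist(u,a\partial F)\le2\tau\}.
\]
Then $h_a=h$ off $\Omega_a$, and $|\Omega_a|\le K^{O(\nu)}\sigma_*^{1/4}$ by \eqref{L1}.

Let $y\in E$, and let $h^*$ be a $2\tau$-perturbation of $h$ omitting $y$. Put $\chi:=\min\{1,\dist(u,\R^m\setminus aF)/(2\tau)\}$. The mapping $h_a+\chi(h^*-h)$ is within $2a+2\tau<\sigma_m$ of $x\mapsto Mx$, so it takes the value $y$ by Brouwer's theorem. It cannot do so where $\chi=1$. Hence
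\begin{equation}\label{Cover}
E\subset h_a(\Omega_a)\cup N_{2\tau}(h(L_a)).
\end{equation}
We average the measures of these two sets over $a$ with respect to $da/a$, whose total mass is $c\log K$.

Since $h$ and $u$ are $2$-Lipschitz, a covering by balls of radius $\tau$ gives
\[
|N_{2\tau}(h(L_a))|\le C|\{\dist(u,a\partial F)\le4\tau\}|.
\]
A given point belongs to the last set only for $a$ in an interval of length $8\kappa\tau$. So the second set in \eqref{Cover} has average measure at most $C\kappa\tau\sigma_*^{-5/4}\le K^{-\beta}$.

For the first set we use the area formula. The mapping $\Pi$ is piecewise smooth, so almost everywhere on $\Omega_a$ we have $\nabla h_a=M+\nabla\Pi(z)\nabla u$ with $z=u/a$, where $\nabla\Pi$ is taken from one of the pieces containing $z$. The range of $\nabla\Pi(z)$ is orthogonal to the unit normal $n(z)$ of $\partial F$ at $\Pi(z)$. Thus $\det\nabla\Pi=0$ and $\adj\nabla\Pi=\xi n^T$, where $\|\xi\|=j(z)$ is the $(m-1)$-dimensional Jacobian of $\Pi$. Expanding the determinant yields
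\begin{equation}\label{Det}
|\det\nabla h_a|\le j(z)\|Mn(z)\|\,\|\nabla u\|^{m-1}+C\sum_{k=0}^{m-2}\sigma_1^{m-k}\|\nabla u\|^k.
\end{equation}
As $m\ge3$, \eqref{Hyp} gives $\int_Q\|\nabla u\|^{m-1}\le C\sigma_*^{m-1}\log K$. By H\"older's inequality, the sum in \eqref{Det} has integral over $\Omega_a$ at most $K^{O(\nu)}\sigma_*^m|\Omega_a|^{1/(m-1)}$. For small $\nu$ this is at most $\sigma_*^m=K^{-\beta}$.

Every $z\notin F$ satisfies $\|z\|\ge\kappa^{-1}$ and
\begin{equation}\label{Weight}
j(z)\|Mn(z)\|\le\frac{C\sigma_m}{\kappa^{-1}+\big|\|z\|-1\big|}.
\end{equation}
Indeed, suppose first that $\|z\|\le3$. If $\|z'\|\le1$, then $n=\pm e_m$ and $j\le1$. If $\|z'\|\ge1$, then $\|Mn\|\le\kappa\sigma_m$ and $j\le1/(\kappa d)$, where $d\ge\max\{\kappa^{-1},|\|z\|-1|\}$ is the distance from $z$ to the rim of the disc. For $\|z\|>3$, the radial retraction supplies a further factor $(3/\|z\|)^{m-1}$. This proves \eqref{Weight}.

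For fixed $x$, the integral of the right side of \eqref{Weight} with respect to $da/a$, over those $a$ with $\|u(x)/a\|\ge\kappa^{-1}$, is at most $C\sigma_m(1+\log\kappa)$. This is at most $C\Delta^{1/m}$, because $\Delta\ge\kappa\sigma_m^m$. So the first term of \eqref{Det} contributes on average at most
\[
\frac{C\Delta^{1/m}}{\log K}\int_Q\|\nabla u\|^{m-1}\le\frac{C\Delta^{1/m}}{K}.
\]
This proves \eqref{Ebound}.

Since $\sigma_m\ge\lambda$, \eqref{Aniso} shows that $\tilde h$ is injective with Jacobian at least $c\Delta$. Hence
\[
|G_0\cap h^{-1}(E)|\le C|E|/\Delta\le C\Lambda^{-1/\beta}\le\delta/2
\]
if $\Lambda$ is large. Let $G:=\{x\in G_0\cap Q_0:\|u(x)\|\le\sigma_m,\ h(x)\notin E\}$. Then $|Q_0\setminus G|\le\delta$ by \eqref{L1}. The set $h(G)$ lies in $M([-2,2]^m)$ and therefore misses $U_{2\tau}(h)$. By Lemma~\ref{Basic}(ii), $U_\tau(h)\cap N_\tau(h(G))$ is empty.
\end{proof}

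\begin{lemma}\label{Space}
If $m\ge3$, there is a set $G$ satisfying \eqref{Goal}.
\end{lemma}
\begin{proof}
Extend $g$, and any perturbation of it, periodically to $\R^m$ by reflections. Put $\rho_j:=sK^{10j}$ for $0\le j\le J:=\lfloor K/(20\log K)\rfloor$, so that $\rho_J\le\sqrt s$. Let $g_0$ be a mollification of $g$ within $s$ of $g$. Let $g_j(z)$ be the mean of $g_{j-1}$ over the ball of center $z$ and radius $4\sqrt m\rho_j$. These mappings are smooth, periodic and $1$-Lipschitz, and $\|g_j-g\|_\infty\le C\rho_j$.

Let $\mathcal E_j\in[0,C]$ be the mean over a period of $\Phi(\nabla g_j)/\log K+\|\nabla g_j\|_F^2$. Let $\eta_j(z)\ge0$ be the mean, over the ball above, of
\[
\B(\nabla g_{j-1}(\cdot),\nabla g_j(z))/\log K+\|\nabla g_{j-1}(\cdot)-\nabla g_j(z)\|_F^2.
\]
The matrix $\nabla g_j(z)$ is the mean of $\nabla g_{j-1}$ over this ball, so the linear terms cancel. Thus the mean of $\eta_j$ over a period is $\mathcal E_{j-1}-\mathcal E_j$, which is at most $C/J$ for some $j$. Fix this $j$, and put $h:=g_{j-1}$ and $\rho:=\rho_j$.

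By Chebyshev's inequality, $\eta_j\le CK^{-1}\log K$ on a set $Z\subset I$ with $|I\setminus Z|\le1/16$. Cover $Z$ by at most $C\rho^{-m}$ balls of radius $\rho$ with centers $z\in Z$. For each center, rescale $h$ about $z$ by the factor $\rho$ and choose orthonormal coordinates which diagonalize $\nabla g_j(z)$. Then \eqref{Hyp} holds, and Lemma~\ref{Local} gives a set $G_z$. It contains the ball about $z$ up to a set of measure $\delta\rho^m$. Since $s+\|g-h\|_\infty\le\tau\rho$, we obtain
\[
|U_s(g)\cap N_s(g(G_z))|\le C(m,\delta)\rho^mK^{-\beta}.
\]
Take $G:=I\cap\bigcup_zG_z$, with $\delta$ small in terms of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Sard}(i)]
Let $\omega(\e)$ be the supremum of $|U_\e(g)|$ over $1$-Lipschitz mappings $g\colon I\to\R^m$. It is finite and nondecreasing. Let $\e=\e_j:=2^{-2^j}$ with $j$ large, and take $G$ from \eqref{Goal} with $s=(\sqrt m+1)\sqrt\e$. Divide $I$ into cubes $q$ of side $\sqrt\e=\e_{j-1}$.

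If $q$ meets $G$, then $N_\e(g(q))\subset N_s(g(G))$. The other cubes have total volume at most $1/8$, and rescaling gives $|U_\e(g|_q)|\le|q|\,\omega(\e_{j-1})$. By Lemma~\ref{Basic},
\[
\omega(\e_j)\le C2^{-j\beta}+\tfrac18\omega(\e_{j-1}).
\]
As $2^\beta\le4$, the sequence $2^{j\beta}\omega(\e_j)$ is bounded. Monotonicity finishes the proof.
\end{proof}

\section{Mappings with null and nearly dense images}\label{S4}

\begin{lemma}\label{Trees}
\begin{enumerate}[{\rm(i)}]
\item For every $\e>0$ there is a $C$-Lipschitz mapping $[0,1]^{m+1}\to\R^m$, vanishing on the boundary, whose image is a finite union of segments and is $\e$-dense in $[-1,1]^m$.
\item For every integer $K\ge1$ there is a $C$-Lipschitz mapping $[0,1]^2\to\R^2$ whose image is a finite union of segments and is $2^{-K}$-dense in $[0,1/K]^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a finite rooted tree of cubes $R$, each with a point $p_R\in\R^m$, and write $\hat R$ for the parent of $R$. Suppose that each non-root cube $R$ has a larger concentric cube $R^+\subset\hat R$, and that these enlargements have disjoint interiors for siblings. Let $\chi_R$ be a cutoff equal to $1$ on $R$ and to $0$ off $R^+$. The mapping
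\[
p_{\rm root}+\sum_R(p_R-p_{\hat R})\chi_R
\]
has as its image the union of the segments $[p_{\hat R},p_R]$. The gradients of the summands are supported in essentially disjoint sets. So its Lipschitz constant is at most $C\max_R\|p_R-p_{\hat R}\|/\dist(R,\partial R^+)$.

For (i), put $b:=4^{m+1}$. An $(m+1)$-cube contains $(b/4)^{m+1}=b^m$ cubes, each smaller by the factor $b$, whose doubles are disjoint and lie inside it. Iterate this, and let the $p_R$ be the centers of the corresponding $b$-adic subcubes of $[-1,1]^m$. Stop after sufficiently many generations.

For (ii), let the squares of generation $j\le K$ have side $2^{-j}(1-j/(2K))$, each child being centered in a quadrant $R^+$ of its parent. The gaps in generation $j$ have width $2^{-j-2}/K$. Let the $p_R$ be the centers of the corresponding dyadic subsquares of $[0,1/K]^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Sard}(ii)]
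Put $K:=\lceil\log_2(1/\e)\rceil$. It suffices to find a $C$-Lipschitz mapping, on a cube of fixed size, with a null image whose $2^{-K}$-neighborhood has measure at least $cK^{-\beta}$. For $m=2$ this is Lemma~\ref{Trees}(ii). Let $m\ge3$ and put $\sigma:=c_0K^{-1/(m-1)}$, where $c_0$ is small.

The idea is to project each cell of a fine partition onto its boundary. The singularities at the centers of the cells are then cancelled by carrying their degrees away along a branching system of thin tubes.

\subsubsection*{Step 1: a tree of boxes}
Starting from $I$, halve boxes repeatedly, perpendicularly to the coordinate axes in cyclic order. A box $B$ has a center $c_B$, a shortest side $\ell_B$ and, if $B\ne I$, a parent $\hat B$ and an \emph{edge} $e_B:=[c_B,c_{\hat B}]$. This edge lies in $B$, in the middle half of $\hat B$, and in the hyperplane which halves $B$.

Suppose that $R$ is of the same generation as $B$ or of a later one, and that $e_R,e_B$ have no common end. Then $e_B$ misses the interior of $\hat R$, so $\dist(e_R,e_B)\ge\ell_{\hat R}/4$.

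We stop halving a box $R$ if it has generation $mK$, or if some box $B\ne I$ of the full subdivision satisfies $\ell_R\le\sigma\ell_B$ and $\dist(R,e_B)\le\sigma\ell_B$. The stopped boxes, called \emph{leaves}, partition $I$. Those stopped before generation $mK$ lie in the $C\sigma\ell_B$-neighborhoods of the edges $e_B$ of the first $mK$ generations. Their total volume is therefore at most $CK\sigma^{m-1}\le4^{-m}/2$.

From now on we consider only the boxes actually produced. For $R$ and $B$ as above, the stopping rule applied to $\hat R$ gives
\begin{equation}\label{Sep}
\dist(e_R,e_B)\ge\sigma\ell_B/4.
\end{equation}

\subsubsection*{Step 2: the mapping away from the tree}
Let $H_B$ be the cube with center $c_B$ and half-side $\rho_B:=c_1\sigma\ell_B$. Let $T_B$ be the tube along $e_B$ which joins a face of $H_B$ to a face of $H_{\hat B}$, and whose cross-sections are $(m-1)$-cubes of half-side $\rho_B/10$. Choose $c_1$ small. By \eqref{Sep}, the doubled cubes are then pairwise disjoint, and so are the tubes with doubled cross-section. Each doubled tube meets only the two doubled cubes at its ends.

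In dimensions $m-1$ and $m$, fix a radial Lipschitz mapping which collapses a cube to its center and is the identity outside the doubled cube. Let $\Psi_1$ be obtained by applying it to all cross-sections of the tubes. Let $\Psi_0$ be obtained by applying it to all $H_B$ for which $B$ is not a leaf. Let $\pi$ be the radial projection of each leaf from its center onto its boundary.

On $I\setminus\bigcup\operatorname{int}H_B$ put $u:=\pi\circ\Psi_0\circ\Psi_1$. The image of $\Psi_0\circ\Psi_1$ avoids $\operatorname{int}H_B$ for each leaf $B$, so $u$ is locally $C/\sigma$-Lipschitz. Moreover:
\begin{itemize}
\item On $T_B$, the mapping $u$ depends only on the axial coordinate and takes values in $e_B$. If $B$ is a leaf, it equals $c_{\hat B}$ there.
\item On $\partial H_B$, it equals $c_B$ if $B$ is not a leaf. If $B$ is a leaf, it maps $\partial H_B$ onto $\partial B$ with degree $1$.
\end{itemize}

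\subsubsection*{Step 3: the tubes}
Note that $c_{\hat B}\in\partial B$. Choose a Lipschitz mapping $b_B$ from an $(m-1)$-cube onto $\partial B$ which equals $c_{\hat B}$ on the boundary and has degree $\pm1$. Up to scaling and translation, we take these mappings from a fixed finite list.

Redefine $u$ on $T_B$ as follows. On the middle half of every cross-section use $b_B$. On the rest of the cross-section, interpolate linearly in the radial variable between $c_{\hat B}$ and the old value of $u$. The new mapping is still locally $C/\sigma$-Lipschitz, and it sends $T_B$ into $\partial B\cup e_B$.

Choose the sign of the degree so that the end of $T_B$ on $\partial H_B$ contributes $-[\partial B]$ to the homology class of $u|_{\partial H_B}$. The other end then contributes $+[\partial B]$ to the class of $u|_{\partial H_{\hat B}}$.

\subsubsection*{Step 4: the cubes}
If $B$ is a leaf, then $u$ maps $\partial H_B$ into $\partial B$ with class $[\partial B]-[\partial B]=0$. If $B\ne I$ has children $B',B''$, then $u$ maps $\partial H_B$ into $\partial B'\cup\partial B''$, which contains $e_B$. Its class is $[\partial B']+[\partial B'']-[\partial B]=0$.

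Both targets are finite polyhedra with the homotopy type of a wedge of $(m-1)$-spheres, and $m-1\ge2$. By the Hurewicz theorem, $u|_{\partial H_B}$ is null-homotopic. It therefore has a Lipschitz extension to $H_B$ with values in the same polyhedron. After translating, and rescaling the domain by $\rho_B$ and the range by $\ell_B$, only finitely many boundary mappings occur, independently of $K$ and $\sigma$. So the extensions can be chosen with Lipschitz constant at most $C\ell_B/\rho_B\le C/\sigma$.

Now $u$ is defined on $I\setminus\operatorname{int}H_I$, and $g:=\sigma u$ is $C$-Lipschitz on $[0,1/4]^m$. Its image lies in finitely many hyperplanes and contains $\sigma\partial B$ for every leaf $B\subset[0,1/4]^m$. (We may assume that $K\ge2$.) The leaves of side $2^{-K}$ fill at least half of this cube. So the $2^{-K}$-neighborhood of the image has measure at least $(\sigma/4)^m/2=cK^{-\beta}$.
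\end{proof}

One extra dimension, however thin, lets us make the image arbitrarily dense in a set of the same size.

\begin{lemma}\label{Box}
Let $b_1\ge\dots\ge b_{m+1}>0$ and $\e>0$. There is a $C$-Lipschitz mapping $g$ from $Z:=\prod_{i\le m+1}[0,b_i]$ to $\R^m$ such that $|g(Z)|=0$ and
\begin{equation}\label{BoxBound}
|N_\e(g(Z))|\ge c\,b_1\cdots b_m\big(1+\log(b_m/b_{m+1})\big)^{-\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Write $b:=b_m$, $t:=b_{m+1}$ and $Z':=\prod_{i\le m}[0,b_i]$. For $\ell>0$, let $\psi_\ell$ be the $2$-Lipschitz piecewise linear function which fixes $\ell\mathbb{Z}$ and sends the middle half of each complementary interval to its midpoint.

Take $g_0$ from Theorem~\ref{Sard}(ii) with parameter $t/(2b)$. We may assume that it is $C$-Lipschitz and vanishes on $\partial I$: precompose it with a Lipschitz surjection $I\to I$ which is constant on $\partial I$, and translate. Define $g_1$ on $\R^m$ by starting from $(\psi_b(x_1),\dots,\psi_b(x_{m-1}),0)$ and adding a copy of $bg_0$ on the middle half of each cube of the grid $b\mathbb{Z}^m$ contained in $Z'$. The image of $g_1$ lies in the union of a hyperplane and of translates of $bg_0(I)$, so it is null. There are at least $c\,b_1\cdots b_m/b^m$ translates, by distinct points of a lattice of mesh $b$. Their $t$-neighborhoods have bounded overlap. Hence $|N_t(g_1(Z'))|$ is at least the right side of \eqref{BoxBound}.

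The mapping $x\mapsto g_1(\psi_t(x_1),\dots,\psi_t(x_m))$ is constant on the middle half of each cube of the grid $t\mathbb{Z}^{m+1}$ contained in $Z$. Every point of $N_t(g_1(Z'))$ is within $Ct$ of one of these constants. On each such middle half add a copy of the mapping in Lemma~\ref{Trees}(i), scaled so that its image is $\e$-dense in the ball of radius $Ct$. The resulting mapping $g$ has a null image, and $N_\e(g(Z))\supset N_t(g_1(Z'))$.
\end{proof}

\section{Proof of the main result}\label{S5}

We may assume that $x_0=0$. In this section constants may also depend on $X$ and $f$, and we often write $r_i,w_i$ for $r_i(k),w_i(k)$. Note that $w_i\le2$. By John's theorem, $X_k$ lies in the $n$-fold dilate of its John ellipsoid.

\begin{proof}[Proof of Theorem~\ref{Main}]
(i) Composing $f$ with the nearest-point projection onto $X$, we extend it to a Lipschitz mapping on $\R^n$ with the same image. For $c>0$ put
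\[
A_{k,i}:=\{x\in X_k:|f_i(x)|\ge c2^k\}.
\]
If $c$ is small, each $x\in X$ of large norm lies in some $A_{k,i}$ with $k=\lceil\log_2\|x\|\rceil$. Suppose that $T(f(X))$ is not closed. A point of its closure which does not belong to it can only be approached along a sequence tending to infinity in $X$. So for some $i$ and some integer $R$ the following holds:
\begin{quote}
$(*)$ there is $y\notin T(f(X))$ with $\|y\|\le R$, and for infinitely many $k$ there is $x\in A_{k,i}$ with $\|Tf(x)\|\le R$.
\end{quote}
The set of $T$ satisfying $(*)$ is analytic, hence measurable. By Fubini's theorem, it suffices to fix $i$, $R$ and the columns $Te_l$ with $l\ne i$, and to show that $(*)$ holds only for a null set of vectors $a:=Te_i$. Constants may now depend on these fixed data. Where $f_i\ne0$, write
\[
Tf=f_i\,(a-H),\qquad H:=-f_i^{-1}\sum_{l\ne i}f_l\,Te_l.
\]

Put $\rho:=\theta2^kw_m$, where $\theta>0$ is a small constant. Cover $A_{k,i}$ by at most $Cw_1\cdots w_m/w_m^m$ balls of radius $\rho$ with centers $z\in A_{k,i}$. Within distance $\sqrt m\rho$ of each center we have $|f_i|\ge c2^{k-1}$, and $H$ is $C2^{-k}$-Lipschitz there. Let $Q_z$ be the $m$-cube with center $z$ and side $2\rho$ which is parallel to the $m$ longest axes of the John ellipsoid. (If $n<m$, first embed $\R^n$ in $\R^m$.) Each point of $X_k$ within $\rho$ of $z$ is within $Cr_{m+1}$ of its orthogonal projection onto $Q_z$.

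Let $y,k,x$ be as in $(*)$, with $x$ in the ball about $z$. Then $\|a-H(x)\|\le C2^{-k}$, so $\dist(a,H(Q_z))\le Cw_{m+1}$. Moreover, $H+y/f_i$ omits $a$ on $Q_z$, and it is within $C2^{-k}$ of $H$. Thus $a\in U_{Cw_{m+1}}(H|_{Q_z})$.

Rescaling Theorem~\ref{Sard}(i), and using the trivial bound when $w_m/w_{m+1}$ is bounded, we get
\[
|U_{Cw_{m+1}}(H|_{Q_z})|\le Cw_m^m\big(1+\log(w_m/w_{m+1})\big)^{-\beta}.
\]
The union of these sets over $z$ has measure at most a constant times the $k$th term of $S_m(X)$. By the first Borel--Cantelli lemma, almost every $a$ lies in only finitely many of these unions.

(ii) If $\dim X\le m$, then $w_{m+1}=2^{-k}$. Distinguishing whether or not $w_m\le2^{-k/2}$, we see that the $k$th term of $S_m(X)$ is at most $C(2^{-k/2}+k^{-\beta})$. The series also converges if $X$ is bounded. So in our case $X$ is unbounded and $\dim X>m$. Since $X_k\supset X_1$, we have $r_{m+1}(k)\ge c$, and $r_i$ is comparable to $2^kw_i$ for $i\le m+1$.

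Choose $x_k\in X$ of norm $2^k$. The set $\frac78x_k+\frac18X_k$ lies in $X\cap\{\frac342^k\le\|x\|\le2^k\}$. It contains an $(m+1)$-dimensional box $Z_k$ with sides $cr_1,\dots,cr_{m+1}$. Apply Lemma~\ref{Box} to $Z_k$ with $\e=2^{-k}$. Multiply the resulting mapping by $2^{-k}$, translate it into a fixed ball, and compose it with the inverse stereographic projection onto the unit sphere $\mathbb{S}^m\subset\R^{m+1}$. We obtain $C2^{-k}$-Lipschitz mappings $H_k\colon Z_k\to\mathbb{S}^m$ with null images. The $C4^{-k}$-neighborhoods $E_k\subset\mathbb{S}^m$ of these images have measures with infinite sum.

Rotate the $H_k$ independently according to Haar measure. By the second Borel--Cantelli lemma, any given $a\in\mathbb{S}^m$ almost surely lies in infinitely many of the rotated sets $E_k$. By Fubini's theorem, we can fix the rotations so that this holds for almost every $a$.

We now glue these mappings into one mapping $H\colon\R^n\to\mathbb{S}^m$. Let $p_k$ be the nearest-point projection onto $Z_k$, and fix $z_k\in Z_k$. On the shell $0.7\cdot2^k\le\|x\|\le1.1\cdot2^k$ put
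\[
H(x):=H_k\big(z_k+\chi_k(x)(p_k(x)-z_k)\big).
\]
Here $\chi_k$ is a $C2^{-k}$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $Z_k$ and to $0$ on the boundary of the shell. Between consecutive shells, let $H$ depend only on $\|x\|$ and run along a shortest great-circle arc from $H_k(z_k)$ to $H_{k+1}(z_{k+1})$. Inside the first shell let it be constant. Then $H(\R^n)$ is null in $\mathbb{S}^m$, and $\|\nabla H(x)\|\le C/(1+\|x\|)$ almost everywhere. Hence $f(x):=(1+\|x\|)H(x)$ is admissible.

Almost every $T\in L(\R^{m+1},\R^m)$ has kernel $\R a$, where $a$ lies in infinitely many $E_k$ and $\pm a\notin H(\R^n)$. The second property gives $0\notin T(f(X))$. The first gives, for infinitely many $k$, a point $x\in Z_k\subset X$ with $\|Tf(x)\|\le C\|T\|2^{-k}$. So $T(f(X))$ is not closed.

(iii) Let $\gamma\colon[0,\infty)\to\mathbb{S}^m$ be a piecewise geodesic curve of unit speed which visits each point of a countable dense set at arbitrarily large times. The mapping
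\[
f(x):=(1+\|x\|)\,\gamma(\log(1+\|x\|))
\]
is admissible. As $\|x\|$ takes all nonnegative values on $X$, we have $f(X)=\{e^t\gamma(t):t\ge0\}$.

The images of $\pm\gamma$ are meager, since $m\ge2$. For each $j$, the set of $a\in\mathbb{S}^m$ with $\inf_{t\ge j}e^t\|\gamma(t)-a\|<1/j$ is open and dense. So for a residual set of $a$, every $T$ with kernel $\R a$ satisfies $0\in\overline{T(f(X))}\setminus T(f(X))$. The mapping $T\mapsto\ker T$ is continuous and open on the open dense set of surjective $T$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
(i) The first statement was checked at the start of part (ii) above. For a cone of dimension greater than $m$, the numbers $w_1,\dots,w_{m+1}$ are bounded away from zero, so the series diverges.

(ii) The function $te^{-(\log t)^\alpha}$ is concave and increasing for large $t$, and it is $o(t)$. So $Y_\alpha$ is convex, with asymptotic cone $\{x_1\ge0,\ x_{m+1}=0\}$. For large $k$, the numbers $w_1,\dots,w_m$ are comparable to $1$, and $\log(1/w_{m+1})$ is comparable to $k^\alpha$. The series therefore behaves like $\sum k^{-\alpha\beta}$.

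(iii) Apply Theorem~\ref{Main}(i) to $f(x)=(x,g(x))$. The set $(T+Ag)(X)$ is closed for almost every pair $(T,A)\in L(\R^n,\R^m)\times L(\R^m,\R^m)$. Fix an invertible $A$ for which this holds for almost every $T$, and multiply by $A^{-1}$.
\end{proof}

\end{document}
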